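# Failure of strong convergence without viscosity: nonnegative deblurring with a hexagonal aperture and tomography with three views

Claude

*Autonomous unpublished manuscript*

## Abstract

Viscosity terms are added to projection methods to obtain strong convergence. We show that some such device is needed for two standard imaging problems, posed in $L^2$ of a bounded planar domain with a nonnegativity constraint. The first is deblurring with a kernel that is positive and Lipschitz on a convex polygon other than a parallelogram and zero outside it. The second is tomography with any finite number $d\ge3$ of views. For each such operator and each admissible fixed choice of parameters, we construct a square-integrable image for which the projected Landweber, extragradient, subgradient extragradient, Tseng, and projection and contraction methods, as well as FISTA, have no strongly convergent subsequence. The data are exact and the initial point is zero. For tomography we prove more: no method that starts at zero, is Fejér monotone, and depends continuously on the data converges strongly to a solution for all nonnegative images. In contrast, for a uniform circular aperture, or with all views, the projected Landweber method started at zero converges strongly for every nonnegative image compactly supported in the domain.

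**MSC:** 47J20; 47J25; 65J22; 65K15; 44A12

**Keywords:** Variational inequality problem; Strong convergence; Fejér monotonicity; Projected Landweber method; Image restoration; Tomography

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be nonempty, bounded and open, let $H=L^2(\Omega)$, and let $\Psi=\{g\in H:g\ge0\}$. Functions in $H$ are extended by zero. Given a bounded linear operator $A$ from $H$ into a Hilbert space and the data $b=Ag^*$ of an image $g^*\in\Psi$, we consider the variational inequality of finding $g\in\Psi$ with

$$\langle Mg,h-g\rangle\ge0\quad\forall h\in\Psi,\qquad\text{where } Mg=A^*(Ag-b).\tag{1.1}$$

Its solution set is $S=\{g\in\Psi:Ag=b\}$. The operator $M$ is monotone and Lipschitz with constant $L=\|A\|^2$.

The basic method for (1.1) is the projected Landweber, or projected gradient, method

$$g_{m+1}=P_\Psi(g_m-\tau Mg_m),\qquad 0<\tau<2/L.\tag{1.2}$$

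Methods of extragradient type take $0<\tau L\le\mu<1$ and first compute

$$\begin{cases}h_m=P_\Psi(g_m-\tau Mg_m),\\ v_m=g_m-h_m-\tau(Mg_m-Mh_m),\\ Z_m=\{g\in H:\langle g_m-\tau Mg_m-h_m,g-h_m\rangle\le0\}.\end{cases}\tag{1.3}$$

They then let $g_{m+1}$ be one of

$$P_\Psi(g_m-\sigma_m\tau Mh_m),\qquad P_{Z_m}(g_m-\sigma_m\tau Mh_m),\qquad g_m-\sigma_mv_m.\tag{1.4}$$

For $\sigma_m=1$ these are the methods of Korpelevich [17], of Censor, Gibali and Reich [8], and of Tseng [23]. Two other choices, with $0<\varrho<2$, are

$$\sigma_m=\varrho\frac{\langle g_m-h_m,v_m\rangle}{\|v_m\|^2},\qquad \sigma_m=\varrho(1-\mu)\frac{\|g_m-h_m\|^2}{\|v_m\|^2},\tag{1.5}$$

where $\sigma_m=1$ if $v_m=0$. The first gives He's projection and contraction method [15]. The second, with the projection onto $Z_m$, is the central step in the algorithm of Ofem, Mebawondu, Ugwunnadi, Işık and Narain [21].

The standard inertial method is FISTA [5]. For $0<\tau\le1/L$ and $z_0=g_0$ it reads

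$$\begin{cases}y_m=(1-t_m^{-1})g_m+t_m^{-1}z_m,\\ g_{m+1}=P_\Psi(y_m-\tau My_m),\\ z_{m+1}=g_m+t_m(g_{m+1}-g_m),\end{cases}\tag{1.6}$$

where $t_{-1}=0$, $t_m\ge1$ and $t_m^2-t_m=t_{m-1}^2$.

The general theory gives only weak convergence for these methods. For this reason Ofem et al. [21], like many other authors, append a viscosity step, and then test the resulting algorithm on image restoration. Bauschke and Combettes [3] give another general modification that forces strong convergence. It is natural to ask whether imaging problems need any such modification.

For (1.2) this question goes back to Eicke [11], who proved weak convergence; see also [9, 22]. For the cone $\Psi$ and finitely many scalar measurements, sufficient conditions for strong convergence are given in [1, 2, 6]. On the negative side, Hundal [16] constructed alternating projections that do not converge in norm. Recent counterexamples concern Cesàro means [4], the Douglas–Rachford method [7] and FISTA [12]. These examples use a convex cone designed for the purpose. They leave open what happens when both the constraint and the operator are prescribed by an application.

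Here we keep $\Psi$ and $A$ fixed, start from $g_0=0$, and construct only the image. We prove the following.

1. Let $A$ be the X-ray transform with a finite number $d\ge3$ of views, or a blur whose kernel is positive and Lipschitz on a convex polygon other than a parallelogram and zero elsewhere. Fix the parameters of the methods above and $\varepsilon>0$. Then there is an image $g^*\in\Psi$ for which none of these methods has a strongly convergent subsequence, and $\|g_m-g^*\|\ge(1-\varepsilon)\|g^*\|$ for all $m$. In the deblurring case $g^*$ is the only solution.
2. For tomography with a finite number $d\ge3$ of views, every Fejér monotone method that starts at zero and is continuous in the data fails to converge strongly to a solution for some image.
3. For a uniform circular aperture, and for tomography with all views, (1.2) converges strongly whenever $g^*\in\Psi$ has compact support in $\Omega$.

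The construction draws on three known ideas. The first is Hundal's observation that many small projections can rotate a vector with almost no loss of norm. The second is the use of switching components, or ghosts, in discrete tomography [14]. The third is that three families of line sums can encode circuits and linear programs [10, 13]. Our task is to encode an infinite system of inequalities in one compactly supported image, with stability estimates strong enough that an algorithm meets the inequalities one at a time.

Section 2 isolates the property shared by the methods. Section 3 contains the construction and the main theorems. Section 4 verifies their hypotheses for deblurring and tomography, and Section 5 concludes.

## 2 Preliminaries

Let $\theta_1,\dots,\theta_d$ be pairwise nonparallel vectors, and let $\pi_i$ be a nonzero linear form with $\pi_i\theta_i=0$. The $i$th *view* $R_iv$ of a function $v$ is defined by

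$$\int_{\mathbb R}\phi\,R_iv=\int_{\mathbb R^2}(\phi\circ\pi_i)\,v\qquad\text{for all bounded measurable }\phi.$$

Up to normalization, it lists the integrals of $v$ over the lines parallel to $\theta_i$. We call $v$ a *ghost* if $R_1v=\dots=R_dv=0$.

**Definition 2.1** Let $0<\gamma\le1$, $g^*\in\Psi$ and $b=Ag^*$. Consider a sequence $\{z_m\}$ with $z_0=0$, and convex combinations $\bar z_m$ of $z_1,\dots,z_m$ whose weights are at most $1/(\gamma m)$. They form a *$\gamma$-run for $g^*$* if the following hold for some $p\in\{1,2\}$.

(a₁) There are numbers $E_m\ge0$ and $0\le T_m\le m^p/\gamma$, with $E_0=0$, such that for every $s\in\Psi$ the quantity
$$\|z_m-s\|^2+E_m-T_m\|As-b\|^2$$
is nonincreasing in $m$.

(a₂) For every $m\ge1$ there is $\bar h_m\in\Psi$ with
$$\|\bar h_m-\bar z_m\|^2\le\frac{\|g^*\|^2}{\gamma m},\qquad\|A\bar h_m-b\|^2\le\frac{\|g^*\|^2}{\gamma m^p}.$$

**Lemma 2.2** *Let $g_0=0$. Each of the methods (1.2)–(1.5) produces a $\gamma$-run with $z_m=g_m$ and with $\bar z_m$ the Cesàro means. FISTA produces a $\gamma$-run with $\bar z_m=g_m$. The constant $\gamma$ depends only on $L$ and the parameters.*

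*Proof* For (1.2)–(1.5) it suffices to show that, for all $s\in\Psi$,

$$\|g_{m+1}-s\|^2\le\|g_m-s\|^2-\gamma\big(\|g_m-h_m\|^2+\|Ah_m-b\|^2\big)+\gamma^{-1}\|As-b\|^2.\tag{2.1}$$

Indeed, (a₁) then holds with $p=1$, $E_m=0$ and $T_m=m/\gamma$. Summing (2.1) with $s=g^*$ gives (a₂) for the Cesàro means of $h_m$.

For (1.2), take $h_m=g_m$ and apply Young's inequality in
$$\|g_{m+1}-s\|^2\le\|g_m-s\|^2-\tau(2-\tau L)\|Ag_m-b\|^2+2\tau\|Ag_m-b\|\|As-b\|.$$

For (1.4), drop the index and write $g^+=g_{m+1}$. By the definition of $Z$,
$$\tau\langle Mh,w-h\rangle\ge\langle v,w-h\rangle\qquad\forall w\in Z\supset\Psi.\tag{2.2}$$
All three updates satisfy
$$\|g^+-s\|^2\le\|g-s\|^2-2\sigma\tau\langle Mh,h-s\rangle-2\sigma\langle v,g-h\rangle+\sigma^2\|v\|^2.\tag{2.3}$$
For the third update, expand the square and use (2.2) with $w=s$. For the first two, start from the projection inequality
$$\|g^+-s\|^2\le\|g-s\|^2-\|g^+-g\|^2-2\sigma\tau\langle Mh,g^+-s\rangle,$$
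use (2.2) with $w=g^+$, and complete the square in $g^+-g$.

Since $\|v-(g-h)\|\le\mu\|g-h\|$, each choice of $\sigma$ lies between two positive constants, and the last two terms of (2.3) sum to at most $-c\|g-h\|^2$ with $c>0$. Also $2\langle Mh,h-s\rangle\ge\|Ah-b\|^2-\|As-b\|^2$. This proves (2.1).

For FISTA, the proximal gradient inequality [5, Lemma 2.3] states that
$$\tau\big(\|Ag_{m+1}-b\|^2-\|Aw-b\|^2\big)\le\|y_m-w\|^2-\|g_{m+1}-w\|^2\qquad\forall w\in\Psi.$$
Take $w=(1-t_m^{-1})g_m+t_m^{-1}s$, use convexity, and multiply by $t_m^2$. We obtain (a₁) with $T_m=\tau t_{m-1}^2$ and $E_m=T_m\|Ag_m-b\|^2$. Moreover $m/2\le t_{m-1}\le m$, and $g_m=t_{m-1}^{-2}\sum_{i=1}^mt_{i-1}z_i$ is a convex combination. Taking $s=g^*$ gives (a₂) with $p=2$ and $\bar h_m=g_m$. □

## 3 Main results

We use the following conditions, in which $d\ge3$ and $I$ is a bounded open interval containing $\pi_i(\Omega)$ for $i=1,2,3$.

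(C₁) For $i=1,2,3$, $v\in H$ and $\phi\in H^1(I)$, we have $|\int(\phi\circ\pi_i)v|\le C\|\phi\|_{H^1(I)}\|Av\|$.

(C₂) $Av=0$ for every ghost $v\in H$.

(C₃) If $v\in H$ is supported in a disc of radius $\rho\le1$ and $\int v=0$, then $\|Av\|\le C\rho^{1/2}\|v\|_{L^1}$. If $v$ is also a ghost, then $\|Av\|\le C\rho\|v\|_{L^1}$.

(C₄) For some $0<\kappa\le2$, the norms $\|Av\|$ and $\|v\|_{H^{-\kappa}(\mathbb R^2)}$ are equivalent on $H$.

An affine change of variables induces, after normalization, an isometry that preserves nonnegativity. We may therefore assume that
$$0\in\Omega,\qquad\pi_1x=x_1,\qquad\pi_2x=x_2,\qquad\pi_3x=x_1+x_2.$$
Then both coordinates of $\theta_i$ are nonzero for $i\ge3$, and $\pi_3\theta_i\neq0$ for $i\ge4$. Put
$$\rho_k=2^{-0.99k},\qquad\ell_k=k^{-5}\rho_k.$$

The construction depends on an integer $n_0$ and a sequence of integers $k_j$. Constants $C$ are independent of both, and $n_0$ is always sufficiently large.

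#### Construction 3.1

**Step 1: The configuration.** At each integer *level* $k$ take six *variables* $c=(k,1),\dots,(k,6)$ and $3^{12}$ *nodes*. The nodes of level $k$ index all linear forms with coefficients in $\{0,\pm1\}$ in the twelve variables of levels $k-1$ and $k$. Write $B_{Pc}$ for the coefficient of $c$ in the form of the node $P$.

Give each node $P$ two new symbols and identify it with the formal point $(\xi^P,\eta^P)$. For a variable $c$, list the nodes $P^1,\dots,P^N$ with $B_{Pc}\ne0$. Form cyclic lists $\xi_1,\dots,\xi_{2N}$ and $\eta_1,\dots,\eta_{2N}$ as follows:

- put $\eta_{2r-1}=\eta^{P^r}$;
- put $\xi_{2r-1}=\xi^{P^r}$ if $B_{P^rc}=1$, and $\xi_{2r}=\xi^{P^r}$ if $B_{P^rc}=-1$;
- fill all other places with distinct new symbols, called *private* to $c$.

The *corners* of $c$ are $(\xi_r,\eta_r)$, with sign $+$, and $(\xi_{r+1},\eta_r)$, with sign $-$. Each $P^r$ is a corner with sign $B_{P^rc}$, and every other corner contains a private symbol.

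Take further private symbols $t_{c3},\dots,t_{cd}$. The *vertices of $c$* are the formal points
$$P=(\xi,\eta)+\sum_{i\in J}t_{ci}\theta_i,\qquad J\subset\{3,\dots,d\},$$
where $(\xi,\eta)$ is a corner of $c$. We call the two summands the *base* and the *shift* of $P$. Let $\operatorname{sgn}_c(P)$ be $(-1)^{|J|}$ times the sign of the base. All nodes count as vertices. A vertex that is not a node belongs to exactly one variable and is given its level. We write $k(P)$ for the level of $P$.

**Step 2: Positions.** Each symbol has the level of the node or variable for which it was introduced. Give the symbols of large level the numerical values provided by Lemma 3.3 below.

**Step 3: The inequalities.** A *step* is a pair $(n,l)$ with $n\ge n_0$ and $0\le l\le n^4$. Number the steps lexicographically by $j=0,1,\dots$, and write $j=(n,l)$. Choose levels $k_0<k_1<\cdots$ with $k_{(n,0)}\ge n^2$. Discard all variables and vertices of level below $k_0$.

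Let $a_{n_0}=1$ and $a_{n+1}=n^2a_n$. For a real sequence $\alpha=(\alpha_n)$ and $k_j\le k<k_{j+1}$, put
$$\lambda_k=a_n\alpha_n,\qquad\mu_k=a_{n+1}\alpha_{n+1},\qquad\nu_k=\mu_k-l\lambda_k,$$
and assign to the six variables of level $k$ the values
$$\big(Y_{(k,1)}(\alpha),\dots,Y_{(k,6)}(\alpha)\big)=2^{-k}(\lambda_k,\lambda_k,\mu_k,\mu_k,\nu_k,\nu_k).$$

We distinguish three kinds of nodes.

- A node $P$ is *null* if $\sum_cB_{Pc}Y_c(\alpha)=0$ for all $\alpha$.
- The *gauge* of step $j$ is the node of level $k_j$ whose form is the variable $(k_j,5)$.
- The *marked* node $Q_{n+1}$ is the gauge of step $(n,0)$. The marked node $Q_{n_0}$ is the node of level $k_0$ whose form is minus the variable $(k_0,1)$.

All other vertices are *free*.

**Step 4: Densities.** Give each symbol of level $k$ the width $\ell_k$, except that the two symbols of $Q_n$ have width $r_n$, where
$$r_{n_0}=2^{-k_0},\qquad r_{n+1}=a_{n+1}2^{-k_{(n,0)}}.$$
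Add to each symbol an independent random increment, uniform between zero and its width. Let $f_P$ be the probability density of the resulting position of $P$. In particular, $f_{Q_n}$ is uniform on a square of side $r_n$. Put
$$G_c=\sum_{P\text{ a vertex of }c}\operatorname{sgn}_c(P)f_P.$$

**Step 5: The image.** Let $e_n=r_nf_{Q_n}$ for $n>n_0$, let $e_{n_0}=-r_{n_0}f_{Q_{n_0}}$, and define
$$g^*=-e_{n_0}+\sum_{P\text{ free}}2^{-0.999k(P)}f_P,\qquad b=Ag^*.\tag{3.1}$$
For $j=(n,l)$, put
$$X_j=\frac{n^2e_n+le_{n+1}}{\sqrt{n^4+l^2}},\qquad U_j=\frac{n^2e_{n+1}-le_n}{\sqrt{n^4+l^2}}.$$

*Remark 3.2* The parts of the construction have the following roles.

1. The vectors $X_j$ rotate slowly from $e_n$ to $e_{n+1}$, and $U_j$ is the direction of rotation. The iterates will follow $g^*+X_j$.
2. Each $G_c$ is a ghost. Indeed, for each $i$, the vertices of $c$ split into pairs with opposite signs and the same formal value of $\pi_i$.
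3. Nonnegativity at the gauge of step $j$ expresses, approximately, the inequality $\langle g-g^*,U_j\rangle\ge0$. The factor $2^{-k_j}$ makes a violation nearly invisible in the data, so this inequality takes effect only at a late time, which we control through $k_j$.

**Lemma 3.3** *Consider the linear forms in the symbols*
$$\pi_iP_1-\pi_iP_2\quad(i=1,2,3),\qquad \pi_1P_1+\pi_2P_2-\pi_3P_3,\tag{3.2}$$
*where $P_1,P_2,P_3$ are vertices.*

*(i) If the last form is identically zero, then $(\pi_1P_1,\pi_2P_2)$ is a vertex, and the levels of $P_1,P_2,P_3$ differ by at most $2$.*

*(ii) The symbols of level $k$ can be given values in $[0,\rho_k]$ so that the following holds for all large $k$. Every form (3.2) that is not identically zero, and whose vertices have least level $k$, has absolute value at least $k\ell_k$.*

*Proof* The symbols in a vertex of level $k$ have level $k$ or $k+1$. Hence vertices that share a symbol differ in level by at most one.

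(i) The base $(\xi,\eta)$ of $P_3$ must share $\xi$ with $P_1$ and $\eta$ with $P_2$. This gives the assertion on levels. Let $u_r\in\{0,1\}$ indicate whether a given symbol $t_{ci}$ occurs in $P_r$. Its coefficient in the form is
$$(u_1-u_3)\pi_1\theta_i+(u_2-u_3)\pi_2\theta_i.$$
If $u_1\ne u_2$, exactly one summand is nonzero, which is impossible. So $P_1$ and $P_2$ have the same shift, and $(\pi_1P_1,\pi_2P_2)$ is $(\xi,\eta)$ plus this shift.

If the shift is zero, we are done. Otherwise it belongs to one variable $c$, and both $\xi$ and $\eta$ occur in the lists of $c$. The pair $(\xi,\eta)$ is either a node or a corner containing a private symbol. In both cases it is a corner of $c$, as required.

(ii) We first show that a nonzero form of least level $k$ contains a symbol of level at most $k+3$. For a difference, either the two vertices share a symbol, so that both have level at most $k+1$, or nothing cancels. For the last form, if both base symbols of $P_3$ cancel, then all three levels are at most $k+2$. Otherwise a base symbol of $P_3$ survives, and this suffices when $k(P_3)\le k+1$. When $k(P_3)>k+1$, a vertex of level $k$ shares no symbol with $P_3$, and its base symbol survives.

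Now choose the symbols independently and uniformly in their intervals. Each form has boundedly many terms, with coefficients from a fixed finite set. Deleting the symbols of level above $2k$ changes it by $O(\rho_{2k})$. There are $O(k^2)$ such truncated forms of least level $k$. By the preceding paragraph, each has absolute value below $2k^{-4}\rho_k$ with probability $O(k^{-4})$. The Borel–Cantelli lemma completes the proof. □

A vertex of level $k$ lies within $C\rho_k$ of the origin, and $f_P$ has convex support within $C_0\ell_k$ of $P$. Let $D_P$ be the disc with centre $P$ and radius $C_1\ell_{k(P)}$, where $C_1>C_0$ is fixed in Lemma 3.5. By Lemma 3.3(ii), these discs are disjoint when $n_0$ is large. In particular, the $e_n$ are orthonormal.

We next find feasible points close to $g^*+X_j$ that almost fit the data.

**Lemma 3.4** *The image $g^*$ belongs to $\Psi$ and has compact support in $\Omega$. There are points $s_j=g^*+X_j+o_j\in\Psi$ such that*
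$$\|g^*+e_{n_0}\|+\sum_j\|o_j\|\to0\quad\text{as }n_0\to\infty,\tag{3.3}$$
*uniformly in the choice of levels. For $j=(n,l)$, put $k^-=k_{(\max\{n-1,n_0\},0)}$ and $\delta_j=\|As_j-b\|$. Then*
$$\delta_j\le C2^{-0.003k_{j+1}}\qquad\text{under (C₂)},\tag{3.4}$$
$$\delta_j\le C2^{n^2}\big(2^{-1.99k^-}+2^{-1.495k_{j+1}}\big)\qquad\text{under (C₃)}.\tag{3.5}$$

*Proof* If $\sup_n|\alpha_n|\le1$ and $k_{(n,0)}\le k<k_{(n+1,0)}$, then
$$|\lambda_k|,|\mu_k|,|\nu_k|\le2n^2a_{n+1}\le2n^2(n!)^2=2^{o(n^2)},\qquad k\ge n^2.\tag{3.6}$$
The same bound on $a_{n+1}$ shows that every width at level $k$ lies between $2^{-k}$ and $\ell_k$.

An unmarked vertex of level $k$ contains a symbol of width comparable to $\ell_k$. Its density is therefore bounded by $C2^k/\ell_k$. Since $\|f_P\|^2\le\|f_P\|_\infty$, we get
$$2^{-0.999k}\|f_P\|\le C2^{-0.003k}\qquad(P\text{ unmarked},\ k=k(P)).\tag{3.7}$$
There are boundedly many vertices at each level. This proves the assertions about $g^*$.

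Let $\alpha$ be the coordinate sequence of $X_j$ with respect to $(e_n)$, and form the ghost
$$G=\sum_{c\text{ of level}<k_{j+1}}Y_c(\alpha)G_c.$$
Only levels at least $k^-$ contribute. Let $\omega_P$ be the coefficient of $f_P$ in $G$. Choose a free vertex $P^\circ$ of level $k_{j+1}$ and put
$$q_j=\sum_{P\text{ a node of level }k_{j+1}}\omega_P(f_{P^\circ}-f_P),\qquad s_j=g^*+G+q_j.$$

We check that every $f_P$ has a nonnegative coefficient in $s_j$. By (3.6), each coefficient of $G+q_j$ at level $k$ has absolute value at most $2^{-0.999k}$. This settles the free vertices. At nodes of level at least $k_{j+1}$,  and not free, the coefficient is zero. At a node of lower level, $\omega_P=\sum_cB_{Pc}Y_c(\alpha)$, which vanishes if $P$ is null. At the gauge of a step $(n',l')\le(n,l)$, it is a positive multiple of $n'^2\alpha_{n'+1}-l'\alpha_{n'}\ge0$. At $Q_{n_0}$, the coefficient in $s_j$ is $r_{n_0}(1-\alpha_{n_0})\ge0$. Hence $s_j\in\Psi$.

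The marked nodes contribute exactly $X_j$ to $G+q_j$. By (3.7), the remainder satisfies $\|o_j\|\le C2^{-0.003(n-1)^2}$. There are $n^4+1$ steps for each $n$, so (3.3) follows.

A marked node of level $k_{j+1}$ has $\omega_P=0$. Thus $\|q_j\|\le C2^{-0.003k_{j+1}}$, which gives (3.4).

Finally, $G$ is a ghost supported within $C\rho_{k^-}$ of the origin, and $\|G\|_{L^1}\le C2^{n^2-k^-}$. The function $q_j$ has integral zero, is supported within $C\rho_{k_{j+1}}$ of the origin, and satisfies $\|q_j\|_{L^1}\le C2^{n^2-k_{j+1}}$. Now (C₃) gives (3.5). □

The next two lemmas recover the encoded inequalities from the data.

**Lemma 3.5** *Assume (C₁). Let $z\in\Psi$, $v=z-g^*$ and $m_P=\int_{D_P}v$. There are numbers $y_c$ such that every node $P$ of level $k$ satisfies*
$$\Big|m_P-\sum_cB_{Pc}y_c\Big|\le Ck^32^{0.495k}\|Av\|.\tag{3.8}$$

*Proof* For $i=1,2,3$, call a class of vertices with the same formal value of $\pi_i$ an *$i$-line*. Its vertices share a symbol, so there are boundedly many of them and their levels differ by at most one. Let $\mathcal L$ be an $i$-line through a vertex $P$ of level $k$. We claim that
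$$\Big|\sum_{Q\in\mathcal L}m_Q\Big|\le C(k/\ell_k)^{1/2}\|Av\|=Ck^32^{0.495k}\|Av\|.\tag{3.9}$$

For $r=1,2,3$, put
$$\Xi_r=\bigcup_Q\pi_r(\operatorname{supp}f_Q),\qquad\phi_r=\min\{1,\operatorname{dist}(\cdot,\Xi_r)/\ell_k\}.$$
The set $\Xi_r$ consists of $O(k)$ intervals together with a set within $\ell_k$ of zero. Hence $\|\phi_r\|_{H^1(I)}^2\le Ck/\ell_k$. Let $\mathcal N$ be the set of $x$ for which $\phi_r(\pi_rx)=1$ for some $r$. All three functions $\phi_r\circ\pi_r$ vanish on the support of $g^*$, and $z\ge0$. Therefore (C₁) gives
$$\int_{\mathcal N}|v|\le\sum_{r=1}^3\int(\phi_r\circ\pi_r)v\le C(k/\ell_k)^{1/2}\|Av\|.\tag{3.10}$$

Choose $0\le\phi\le1$ equal to $1$ on $\pi_i(D_Q)$ for all $Q\in\mathcal L$, supported within $C\ell_k$ of $\pi_iP$, and with $\|\phi\|_{H^1(I)}\le C\ell_k^{-1/2}$. Suppose that $\phi(\pi_ix)\ne0$ and $x\notin\mathcal N$. Then there are vertices $P_1,P_2,P_3$ with
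$$|\pi_r(x-P_r)|\le\ell_k+2C_0\ell_{k(P_r)},\qquad r=1,2,3.$$
Lemma 3.3(ii) first forces $P_i\in\mathcal L$. It then forces $\pi_1P_1+\pi_2P_2-\pi_3P_3$ to vanish identically. By Lemma 3.3(i), the point $Q=(\pi_1P_1,\pi_2P_2)$ is a vertex. It belongs to $\mathcal L$, and all the levels involved are within $3$ of $k$. So $|x-Q|\le C'\ell_{k(Q)}$, where $C'$ depends only on $C_0$. We fix $C_1>\max\{C_0,C'\}$, and then $x\in D_Q$.

It follows that $\int(\phi\circ\pi_i)v$ differs from $\sum_{Q\in\mathcal L}m_Q$ by at most $\int_{\mathcal N}|v|$. Thus (C₁) and (3.10) prove (3.9).

Now fix a variable $c$ of level $k$, and consider its vertices $P+t_{c3}\theta_3$, where $P$ is a corner. Each $1$-line or $2$-line through one of them consists of exactly two consecutive vertices of this cycle. The cycle has bounded length. So (3.9) provides a number $y_c$ with
$$m_{P+t_{c3}\theta_3}=-\operatorname{sgn}_c(P)y_c+O\big(k^32^{0.495k}\|Av\|\big)$$
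for all corners $P$ of $c$. The $3$-line through a node $P$ consists exactly of $P$ and the vertices $P+t_{c3}\theta_3$ with $B_{Pc}\ne0$. Applying (3.9) to this line proves (3.8). □

**Lemma 3.6** *Assume (C₁). For $j=(n,l)$ and every $z\in\Psi$,*
$$\langle z-g^*,U_j\rangle\ge-Cn^{-2}\|z\|-\Lambda_j\|Az-b\|,\tag{3.11}$$
*where $\Lambda_j=0$ if $l=0$, and otherwise*
$$\Lambda_j=Cn^2\big(k_j^32^{1.495k_j}+2^{1.5k_{(n,0)}}\big).$$

*Proof* If $l=0$, then $U_j=e_{n+1}\ge0$ is orthogonal to $g^*$, and there is nothing to prove. Let $l\ge1$, keep the notation of Lemma 3.5, and put $\Delta=k_j^32^{1.495k_j}\|Av\|$.

If $P$ is a null node or a gauge, then $g^*=0$ on $D_P$, so $m_P\ge0$. The node with the opposite form to a null node is also null. Consequently every null node of level $k$ satisfies
$$\Big|\sum_cB_{Pc}y_c\Big|\le Ck^32^{0.495k}\|Av\|.\tag{3.12}$$

The following identities from Step 3 are all expressed by null nodes:

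- the equality of the duplicated variables at each level;
- $(\lambda_k,\mu_k,\nu_k)=(\lambda_{k-1},\mu_{k-1},\nu_{k-1})$, if $k$ is not the level of a step;
- $(\lambda_k,\mu_k,\nu_k)=(\lambda_{k-1},\mu_{k-1},\nu_{k-1}-\lambda_{k-1})$, at a step with positive second entry;
- $\nu_k=\mu_k$ and, if $k>k_0$, $\lambda_k=\mu_{k-1}$, at a step with second entry zero.

For example, $\lambda_k=\lambda_{k-1}$ reads $Y_{(k,1)}+Y_{(k,2)}-Y_{(k-1,1)}=0$.

By (3.12), the numbers $2^ky_{(k,1)}$, $2^ky_{(k,3)}$ and $2^ky_{(k,5)}$ satisfy the same identities, with errors $O(k^32^{1.495k}\|Av\|)$. The sum of these errors over $k\le k_j$ is $O(\Delta)$.

Put $\zeta_N=m_{Q_N}/r_N$ for $N>n_0$, and $\zeta_{n_0}=-m_{Q_{n_0}}/r_{n_0}$. Apply (3.8) at $Q_n$ and $Q_{n+1}$, and propagate the identities to level $k_j$. This gives
$$2^{k_j}y_{(k_j,5)}=a_{n+1}\zeta_{n+1}-la_n\zeta_n+O(l\Delta).$$
By (3.8) at the gauge of step $j$, the left side is at least $-C\Delta$. Since $a_n\ge1$, we obtain
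$$\frac{n^2\zeta_{n+1}-l\zeta_n}{\sqrt{n^4+l^2}}\ge-C\Delta.\tag{3.13}$$

It remains to compare $\zeta_N$ with $\langle v,e_N\rangle$ for $N=n,n+1$. Write $Q=Q_N=(\xi,\eta)$, $r=r_N$, and $\Sigma=[\xi,\xi+r]\times[\eta,\eta+r]$. Then
$$|\zeta_N-\langle v,e_N\rangle|=r^{-1}\int_{D_Q\setminus\Sigma}z.$$
By the Cauchy–Schwarz inequality, a frame of width $n^{-4}r$ around $\Sigma$ contributes at most $Cn^{-2}\|z\|$.

By Lemma 3.3(ii), a density $f_P$ whose first projection comes within $C\ell_{k(Q)}$ of $\xi$ has formal first coordinate $\xi$. That projection is therefore exactly $[\xi,\xi+r]$. So there is $\phi\ge0$ that vanishes on $\Xi_1$, equals $1$ on
$$\pi_1(D_Q)\setminus[\xi-n^{-4}r,\ \xi+r+n^{-4}r],$$
and has $\|\phi\|_{H^1(I)}\le Cn^2r^{-1/2}$. The same holds for the second coordinate. By (C₁), the part of $D_Q$ beyond the frame contributes at most $Cn^2r^{-3/2}\|Av\|$. As $r\ge2^{-k_{(n,0)}}$, (3.13) yields (3.11). □

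Both negative theorems use the following consequence. We have
$$X_{j+1}=(\cos\epsilon_j)X_j+(\sin\epsilon_j)U_j,\qquad0<\epsilon_j\le n^{-2},$$
and the angles belonging to one value of $n$ sum to $\pi/2$. Put
$$\beta_j=\epsilon_jn^{-2}+n^{-6}+\|o_j\|+\|o_{j+1}\|.$$
By (3.3), $\sum_j\beta_j\to0$ and $\|s_0\|\to0$ as $n_0\to\infty$. For $v=z-g^*$,
$$\|v-X_{j+1}\|^2-\|v-X_j\|^2=2(1-\cos\epsilon_j)\langle v,X_j\rangle-2\sin\epsilon_j\langle v,U_j\rangle.$$
Hence, uniformly for $z$ in a bounded set,
$$\langle z-g^*,U_j\rangle\ge-Cn^{-2}\quad\Longrightarrow\quad\|z-s_{j+1}\|^2\le\|z-s_j\|^2+C'\beta_j.\tag{3.14}$$

We can now prove the first main theorem.

**Theorem 3.7** *Assume (C₁) and one of (C₂), (C₃). For all $\gamma,\varepsilon\in(0,1)$ there is a nonzero $g^*\in\Psi$, with compact support in $\Omega$, such that every $\gamma$-run for $g^*$ has the following properties. Neither $\{z_m\}$ nor $\{\bar z_m\}$ has a strongly convergent subsequence, and for all $m\ge1$,*
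$$\min\{\|z_m-g^*\|,\|\bar z_m-g^*\|\}\ge(1-\varepsilon)\|g^*\|.$$

*Proof* Constants may now depend on $\gamma$.

*Claim a: The levels can be chosen so that there are integers $\Theta_j\ge n^4$ with*
$$\Theta_j\ge n^2\Theta_{j-1},\qquad\Theta_j\ge n^2\Lambda_j,\qquad\Theta_j\delta_j\le n^{-3},\tag{3.15}$$
*where $\Theta_{-1}=0$.*

Under (C₂), take $k_0=n_0^2$, $k_{j+1}=2000k_j$ and $\Theta_j=2^{2k_j}$. Then (3.15) follows from (3.4), Lemma 3.6 and $k_j\ge n^2$.

Under (C₃), take
$$k_{(n,0)}=\lceil1.1^n\rceil,\qquad k_{(n,l)}=\lceil1.05\,k_{(n,0)}\rceil+ln^3\quad(l\ge1),\qquad\Theta_j=\big\lceil2^{1.495k_j+n^2}\big\rceil.$$
For large $n_0$ we have $k_{j+1}-k_j\ge n^3$, which gives the first inequality. The second holds because $Cn^4k_j^3\le2^{n^2}$, and $1.5k_{(n,0)}\le1.495k_j$ when $l\ge1$. Finally, $k_j\le1.22k^-$, so (3.5) gives
$$\Theta_j\delta_j\le C2^{2n^2}\big(2^{-0.16k^-}+2^{-1.495n^3}\big)\le n^{-3}.$$

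Fix a $\gamma$-run with exponent $p$, and put $W_j=\Theta_j^{2/p}$. Taking $s=g^*$ in (a₁) shows that $\|z_m-g^*\|\le\|g^*\|\le2$.

*Claim b: For each $j$ there is $m_j\in(W_{j-1},W_j]$ with $\langle z_{m_j}-g^*,U_j\rangle\ge-Cn^{-2}$.*

At $m=W_j$, condition (a₂) gives $\|A\bar h_m-b\|\le C/\Theta_j$ and $\|\bar h_m-\bar z_m\|\le Cn^{-2}$. By Lemma 3.6 and (3.15),
$$\langle\bar z_m-g^*,U_j\rangle\ge-Cn^{-2}.$$
The terms $z_i$ with $i\le W_{j-1}$ have total weight at most $W_{j-1}/(\gamma W_j)\le Cn^{-2}$ in $\bar z_m$. One of the remaining terms therefore satisfies the claim.

*Claim c: With $m_{-1}=0$, the quantity*
$$\sup_j\ \max_{m_{j-1}\le m\le m_j}\|z_m-s_j\|$$
*tends to zero as $n_0\to\infty$, uniformly over all $\gamma$-runs.*

Let $\mathcal E_j(m)=\|z_m-s_j\|^2+E_m$. For $m_{j-1}\le m\le m_j$, condition (a₁) and (3.15) give
$$\mathcal E_j(m)\le\mathcal E_j(m_{j-1})+\gamma^{-1}\Theta_j^2\delta_j^2\le\mathcal E_j(m_{j-1})+Cn^{-6}.$$
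Claim b and (3.14) give $\mathcal E_{j+1}(m_j)\le\mathcal E_j(m_j)+C\beta_j$. Since $\mathcal E_0(0)=\|s_0\|^2$, all these quantities are at most $\|s_0\|^2+C\sum_j\beta_j$. This proves the claim.

Now let $W_{j-1}<m\le W_j$. Then $z_m$ is close to $s_j$ or $s_{j+1}$. In $\bar z_m$, all terms except a total weight $O(n^{-2})$ are close to one of $s_{j-1},s_j,s_{j+1}$. Each of these points is close to $g^*+X_j$. Thus, for large $n_0$, both $z_m$ and $\bar z_m$ lie within $\varepsilon/4$ of $g^*+X_j$, and $\|g^*\|\le1+\varepsilon/4$. The error bound follows because $\|X_j\|=1$.

Finally, $X_j$ and $X_{j'}$ are orthogonal when their first indices differ by at least two. So no subsequence of $\{z_m\}$ or $\{\bar z_m\}$ is Cauchy. □

Under (C₂), the levels may be spaced as widely as we wish. This lets us drop the quantitative conditions of Definition 2.1.

**Theorem 3.8** *Assume (C₁) and (C₂). Let $F_m:A(\Psi)\to H$ be norm continuous maps with $F_0=0$ and*
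$$\|F_{m+1}(As)-s\|\le\|F_m(As)-s\|\qquad\forall s\in\Psi,\ m\ge0.\tag{3.16}$$
*Then there is $g^*\in\Psi$, with compact support in $\Omega$, such that $F_m(Ag^*)$ does not converge strongly to a solution of (1.1).*

Condition (3.16) says that, for all consistent data, the iterates are Fejér monotone with respect to $S$. The method may use arbitrary memory, step sizes and relaxations.

*Proof* Suppose that the method converges strongly to a solution for every such image. Fix a large $n_0$, put $k_0=n_0^2$, and choose the other levels inductively.

Given $k_0,\dots,k_j$, let $g^{(j)}$ be the image (3.1) obtained with $k_{j+1}=\infty$, that is, with no further steps. Put $b^{(j)}=Ag^{(j)}$ and
$$w_j=\lim_{m\to\infty}F_m(b^{(j)}).$$
Then $w_j\in\Psi$, $Aw_j=b^{(j)}$, and $\|w_j\|\le2\|g^{(j)}\|\le4$. Choose $m_j>m_{j-1}$ with $\|F_{m_j}(b^{(j)})-w_j\|<n^{-6}$, where $m_{-1}=0$.

However the later levels are chosen, the sums defining $g^*$ and $g^{(j)}$ have the same terms below level $k_{j+1}-1$. By (3.7) and (3.4), the data $b$, $As_j$ and $As_{j+1}$ all lie within $C2^{-0.003k_{j+1}}$ of $b^{(j)}$. By continuity, we can take $k_{j+1}\ge(n+1)^2$ so large that, for every continuation,
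$$\|F_{m_j}(b')-w_j\|<n^{-6}\quad\text{for }b'\in\{b,As_j,As_{j+1}\},\qquad\Lambda_j\|b^{(j)}-b\|\le n^{-2}.\tag{3.17}$$
This completes the choice of levels.

Lemma 3.6 gives $\langle w_j-g^*,U_j\rangle\ge-Cn^{-2}$, so (3.14) applies to $w_j$. Next apply (3.16) with $s=s_{j+1}$, between the times $m_j$ and $m_{j+1}$. With (3.17), it gives
$$\|w_{j+1}-s_{j+1}\|\le\|w_j-s_{j+1}\|+2n^{-6}.$$
Together these yield
$$\|w_{j+1}-s_{j+1}\|^2\le\|w_j-s_j\|^2+C\beta_j.$$
In the same way, $\|w_0-s_0\|\le\|s_0\|+n_0^{-6}$. For large $n_0$ we conclude that
$$\|F_{m_j}(b)-g^*-X_j\|\le1/4\qquad\forall j.$$
Since $X_{(n,0)}=e_n$, the sequence $F_m(b)$ is not Cauchy. This is a contradiction. □

The last theorem shows that the failure depends on the directional structure of $A$.

**Theorem 3.9** *Assume (C₄), and let $g^*\in\Psi$ have compact support in $\Omega$. Then the sequence (1.2) with $g_0=0$ converges strongly to $g^*$.*

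*Proof* Put $u_m=g_m-g^*$. By (2.1), $\|u_m\|$ is nonincreasing and $\sum_m\|Au_m\|^2<\infty$. By (C₄), $u_m\rightharpoonup0$. It suffices to find a strongly convergent subsequence.

By (C₄) and duality, $-\tau Mg_m$ is the restriction to $\Omega$ of some $d_m\in H^\kappa(\mathbb R^2)$ with $\|d_m\|_{H^\kappa}\le C\|Au_m\|$. Hence
$$V_m:=\sum_{i<m}\|d_i\|_{H^\kappa}=O(\sqrt m).$$
Pass to a subsequence on which $\sqrt m\|Au_m\|\to0$. Along it, choose $h=h(m)\to0$ such that $h^\kappa V_m\to0$ and $h^{-\kappa}\|Au_m\|\to0$.

The recursion $g_{m+1}=(g_m+d_m)_+$ has Lindley's solution [18],
$$g_m=\max_{0\le l\le m}\sum_{i=l}^{m-1}d_i\quad\text{on }\Omega.\tag{3.18}$$
Using the maximizing index at $x$, we obtain, for $x,x\pm y\in\Omega$,
$$2g_m(x)\le g_m(x+y)+g_m(x-y)+\sum_{i<m}|d_i(x+y)-2d_i(x)+d_i(x-y)|.$$
Since $\kappa\le2$, the last sum has $L^2$ norm at most $C|y|^\kappa V_m$.

Average in $y$ against an even, nonnegative mollifier $\psi_h$ of radius $h$. On any compact $\Gamma\subset\Omega$, this bounds $g_m$ above by $\psi_h*g_m$ plus a term tending to zero in $L^2$. Also
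$$\|\psi_h*u_m\|\le Ch^{-\kappa}\|Au_m\|\to0.$$
Thus $(u_m)_+\to0$ in $L^2(\Gamma)$. As $\int_\Gamma u_m\to0$, we get $(u_m)_-\to0$ in $L^1(\Gamma)$. The bound $(u_m)_-\le g^*$ upgrades this to convergence in $L^2(\Gamma)$.

It remains to treat the boundary of $\Omega$. Choose $0\le\chi\le1$ vanishing on $\operatorname{supp}g^*$, with $1-\chi\in C_c^\infty(\Omega)$. Write $d_i=\mathcal G_\kappa*\varphi_i$, where $\mathcal G_\kappa\ge0$ is the Bessel kernel and $\varphi_i\in L^2$. Put $\Phi_m=\mathcal G_\kappa*\sum_{i<m}|\varphi_i|$. By (3.18), $g_m\le\Phi_m$, and $\|\Phi_m\|_{H^\kappa}\le CV_m$. Therefore
$$\int\chi u_m^2=\int\chi g_m^2\le\int\chi\Phi_mg_m=\int\chi\Phi_mu_m\le CV_m\|Au_m\|\to0.$$
Taking $\Gamma=\operatorname{supp}(1-\chi)$ completes the proof. □

## 4 Applications

### 4.1 Application to image restoration

Let $Ag=K*g\in L^2(\mathbb R^2)$, where $K$ is the blur kernel.

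**Corollary 4.1** *Let $\Pi$ be a convex polygon with nonempty interior that is not a parallelogram. Let $K=\omega\mathbf 1_\Pi$, where $\omega$ is Lipschitz and positive on $\Pi$. Fix $\varepsilon\in(0,1)$ and the parameters in (1.2)–(1.6). There is $g^*\in\Psi$, with compact support in $\Omega$, such that $S=\{g^*\}$ and each of these methods, started at zero, has no strongly convergent subsequence and satisfies*
$$\|g_m-g^*\|\ge(1-\varepsilon)\|g^*\|\qquad\forall m.$$

*Proof* The Fourier transform of $K$ is analytic and not identically zero, so $A$ is injective. Let $\theta_1,\dots,\theta_d$ be the edge directions of $\Pi$. Then $d\ge3$. By Lemma 2.2 and Theorem 3.7, it suffices to verify (C₁) and (C₃).

The function $R_iK$ is supported in a compact interval and is Lipschitz on it. It is positive at an endpoint, because $\Pi$ has an edge parallel to $\theta_i$. After a translation and possibly a reflection, its distributional derivative is $a\delta_0+\mathfrak m$, where $a>0$ and $\mathfrak m$ is a finite measure on $(0,\infty)$ with bounded support.

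Put $V(t)=\int_{-\infty}^tR_iv$. Then
$$R_i(Av)=(R_iK)*(R_iv)=aV+\mathfrak m*V.$$
Choose $\beta>0$ with $\int e^{-\beta t}\,d|\mathfrak m|\le a/2$. The function $V$ is bounded and vanishes on a left half-line, so $e^{-\beta t}V\in L^2$. Young's inequality gives
$$\|e^{-\beta t}V\|_{L^2}\le\frac2a\|e^{-\beta t}R_i(Av)\|_{L^2}\le C\|Av\|,$$
where we used that $Av$ is supported in a fixed bounded set. Extend $\phi\in H^1(I)$ to a function supported in a fixed bounded interval. Then $\int\phi R_iv=-\int\phi'V$, and (C₁) follows.

For (C₃), translate so that $v$ is supported in the disc of radius $\rho$ about zero, and extend $\omega$ to a Lipschitz function on the plane. Then
$$|K*v-\omega\,(\mathbf 1_\Pi*v)|\le C\rho\|v\|_{L^1},\qquad|\mathbf 1_\Pi*v|\le\|v\|_{L^1},$$
and both convolutions are supported in a fixed bounded set. If $\int v=0$, then $\mathbf 1_\Pi*v$ vanishes outside the $\rho$-neighbourhood of $\partial\Pi$, which has area $O(\rho)$. If $v$ is a ghost, it integrates to zero over every half-plane whose boundary is parallel to an edge. Then $\mathbf 1_\Pi*v$ vanishes outside the $C\rho$-neighbourhood of the vertices of $\Pi$, which has area $O(\rho^2)$. This proves (C₃). □

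The corollary covers out-of-focus blur with a hexagonal or octagonal aperture, and a Gaussian truncated to such a window. Since the error bound holds for every $m$, no stopping rule recovers $g^*$, even from exact data.

**Corollary 4.2** *Let $K$ be the indicator function of a disc. For every $g^*\in\Psi$ with compact support in $\Omega$, the method (1.2) started at zero converges strongly to $g^*$.*

*Proof* We verify (C₄) with $\kappa=3/2$. The asymptotics of the Bessel function $J_1$ give $|\widehat K(\xi)|\le C(1+|\xi|)^{-3/2}$ everywhere. They also give the reverse bound, with another constant, on a union $\mathcal A$ of concentric annuli of fixed width with bounded gaps.

Let $\psi\ne0$ be a smooth compactly supported function with $\widehat\psi\ge0$, and put $\varphi=\psi\,\mathcal G_{3/2}$. Then $\varphi$ has compact support, and $\widehat\varphi$ is comparable to $(1+|\xi|)^{-3/2}$.

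The Logvinenko–Sereda theorem [19] states that $\|\widehat f\|_{L^2}\le C\|\widehat f\|_{L^2(\mathcal A)}$ for all $f\in L^2$ supported in a fixed bounded set, provided that $\mathcal A$ fills a fixed positive proportion of every disc of some fixed radius. Applying it to $f=\varphi*v$ gives $\|v\|_{H^{-3/2}}\le C\|Av\|$. The opposite inequality follows from the upper bound on $\widehat K$. □

### 4.2 Application to tomography

For $A=(R_1,\dots,R_d)$ with $d\ge3$, conditions (C₁) and (C₂) are immediate. They also hold for $A=(P_1,\dots,P_d)$, where $P_i$ is the orthogonal projection onto $(\ker R_i)^\perp$.

**Corollary 4.3** *Fix any finite number $d\ge3$ of pairwise nonparallel views, and let $A$ be either of these operators.*

*(i) For fixed parameters, there is a nonnegative image with compact support in $\Omega$ for which none of the methods (1.2)–(1.6), started at zero, has a strongly convergent subsequence.*

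*(ii) No Fejér monotone method that starts at zero and depends continuously on the data converges strongly to a solution for all such images.*

*If instead $A$ is the full Radon transform, then (1.2) started at zero converges strongly for every such image.*

*Proof* Parts (i) and (ii) follow from Lemma 2.2 and Theorems 3.7 and 3.8. The full Radon transform satisfies (C₄) with $\kappa=1/2$ by [20, Theorem II.5.1], so Theorem 3.9 applies. □

Part (ii) includes the algebraic reconstruction technique with a positivity constraint, that is, cyclic projection onto $\Psi$ and the sets $\{g:R_ig=R_ig^*\}$, with any prescribed relaxation parameters in $(0,2)$.

By comparison, the viscosity iteration
$$g_{m+1}=\frac{m+1}{m+2}\,P_\Psi(g_m-\tau Mg_m),\qquad g_0=0,\quad0<\tau<2/L,$$
is continuous in the data and converges strongly to the solution of least norm, by Wittmann's theorem [24]. Part (ii) shows that a method with both of these properties, started at zero, must give up Fejér monotonicity.

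## 5 Conclusion

With fixed parameters and without viscosity, the standard projection methods can fail to converge strongly in nonnegative deblurring with a convex polygonal aperture other than a parallelogram, and in tomography with any finite number $d\ge3$ of views. For tomography, the failure extends to all Fejér monotone methods that start at zero and are continuous in the data. For a uniform circular aperture, or with all views, the projected Landweber method started at zero converges strongly for nonnegative images compactly supported in the domain.

The images constructed here are square integrable but unbounded. We have not decided whether bounded images can cause the same failure. We also do not settle the cases of two views, the untruncated Gaussian, or parallelogram windows, such as the square window in the experiments of [21].
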